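\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=({\it \roman*})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\interior}{int}

\begin{document}
\title{Optimality conditions over symmetric cones via slack variables,\\ without strict complementarity}
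\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Louren\c{c}o, Fukuda and Fukushima derived second order conditions for nonlinear symmetric cone problems from the squared slack reformulation. Their sufficient condition forces strict complementarity, and they asked whether some other nonlinear programming reformulation avoids this. We give a reformulation, quadratic in the slack variables, whose classical second order conditions, imposed along a manifold of slack values, are equivalent to the no-gap conic conditions. Neither strict complementarity nor a constraint qualification is needed. The manifold has an explicit dimension $\delta$, and we prove that no semialgebraic slack reformulation can use a manifold of smaller dimension. We also determine when the classical condition can hold at isolated slack values: for reformulations satisfying a weak constraint qualification, this is possible exactly when $\delta=0$.
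\end{abstract}

\section{Introduction}
The subject of this paper is the nonlinear symmetric cone problem
\begin{equation}\label{P1}\tag{P1}
\begin{array}{ll}
\underset{x}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)\in\K,
\end{array}
\end{equation}
with $C^2$ data $f\colon\R^n\to\R$, $h\colon\R^n\to\R^m$ and $g\colon\R^n\to\E$. Here $\K$ is the cone of squares of a Euclidean Jordan algebra $(\E,\circ)$ of rank $r$. Nonlinear programs (NLPs), nonlinear second order cone programs and nonlinear semidefinite programs all have this form.

Louren\c{c}o, Fukuda and Fukushima \cite{LFF} studied \eqref{P1} through the NLP
\begin{equation}\label{P2}\tag{P2}
\begin{array}{ll}
\underset{x,y}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)=y\circ y.
\end{array}
\end{equation}
They showed that the classical second order conditions for \eqref{P2} yield optimality conditions for \eqref{P1}, curvature term included, and that the sufficient one certifies that the multiplier $\lambda$ lies in $\K$. See Theorem~3.3 and Propositions 4.3, 6.1 and 6.2 in the arXiv version of \cite{LFF}. However, that condition can hold at $x^*$ only under strict complementarity, that is, only if
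\begin{equation}\label{eq:k}
k:=r-\rank g(x^*)-\rank\lambda
\end{equation}
is zero. Section~8 of \cite{LFF} leaves open why this happens and whether another NLP reformulation avoids it.

Conic second order conditions without strict complementarity are available from variational analysis \cite{BR05,BS00,KTX,Sha97}, so the question is about what an NLP can detect. Ding and Wright \cite{DW} replaced a semidefinite constraint by $g(x)=YY^\top$ and matched, without strict complementarity, the \emph{weak necessary} conditions, which test a subspace of the critical cone. For linear semidefinite programs, Ding \cite{Ding} proved that the augmented Lagrangian of the overparameterized factorization grows quadratically at a maximum rank solution exactly when strict complementarity holds. Li and Fukuda \cite{LF} found that the sufficient condition for their reformulation of the exponential cone forces strict complementarity too. They also counted the slack values needed to recover the sign conditions on the multiplier, which is the closest precedent we know for the dimension count below. Levin, Kileel and Boumal \cite{LKB} compared local minima and necessary conditions under general smooth parametrizations. To our knowledge, the question in \cite{LFF} has remained open.

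Our answer is to keep $k$ eigenvalues of $g(x)$ as sign-constrained variables and to square only the others:
\begin{equation}\label{P3}\tag{P3$_k$}
\begin{array}{ll}
\underset{x,y,c,\sigma}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)=y\circ y+\sum_{i=1}^k\sigma_ic_i,\quad \sigma\geq0,\\[2pt]
& c_i\circ c_i=c_i,\quad \tr c_i=1,\quad c_i\circ c_j=0\ \ (i\neq j),\\[2pt]
& (c_1+\cdots+c_k)\circ y=0.
\end{array}
\end{equation}
For $k=0$ this is \eqref{P2}. For $k=r$ it is the spectral decomposition, which has been used as a change of variables in matrix optimization \cite{GLZ}; see also \cite{BV} for a triangular analogue. The slack of a given point need not be isolated. So we require the Hessian of the Lagrangian to be positive on the critical directions that are not tangent to a manifold of slack values. This is the usual form of the sufficient condition at nonisolated minima, cf.\ \cite{BI,RB}. We prove three things.

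First, this condition for \eqref{P3} is equivalent to the no-gap sufficient condition for \eqref{P1}, and likewise for the necessary conditions (Theorem~\ref{theo:main}). The conditions of \cite{LFF} are the case $k=0$. The manifold has a dimension $\delta$, given in \eqref{eq:delta}. For real symmetric matrices,
\[
\delta=k(k-1)/2+k\rank\lambda.
\]

Second, $\delta$ is the least possible dimension among all semialgebraic slack reformulations (Theorem~\ref{theo:crit}).

Third, if one insists on the textbook condition at isolated slack values, then the restriction found in \cite{LFF} is shared by essentially every reformulation. Under a weak constraint qualification, the condition can hold exactly when $\delta=0$ (Theorem~\ref{theo:point}). Without any constraint qualification, it still fails for some projection problem whenever $\K$ is not polyhedral (Theorem~\ref{theo:nocq}).

Section~\ref{sec:prel} collects the background and the definitions. Section~\ref{sec:comp} compares \eqref{P1} with an arbitrary slack reformulation, and Section~\ref{sec:main} treats \eqref{P3}. Section~\ref{sec:crit} proves the bound on the dimension, and Section~\ref{sec:point} deals with isolated slack values. Section~\ref{sec:conc} has some final comments.

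\section{Preliminaries}\label{sec:prel}
\subsection{Euclidean Jordan algebras}
The following facts can be found in Chapters II--IV of \cite{FK} and, for faces, in \cite{Fay}. We denote the unit by $e$ and put $\inner{y}{w}=\tr(y\circ w)$, $L_yw=y\circ w$ and $Q_y=2L_y^2-L_{y^2}$. The operator $L_y$ is self-adjoint, $\K$ is self-dual, and $Q_y\K=\K$ for invertible $y$. Every element has a spectral decomposition $\sum_{i=1}^r\theta_ic_i$, where $c_1,\ldots,c_r$ is a \emph{Jordan frame}, i.e., a system of orthogonal primitive idempotents with sum $e$. An idempotent is primitive if and only if its trace is one.

Let $V(p,\theta)=\{w\mid p\circ w=\theta w\}$. Orthogonal idempotents $p_i$ with sum $e$ induce the orthogonal \emph{Peirce decomposition}
\[
\E=\bigoplus_{i\leq j}V_{ij},\qquad V_{ii}=V(p_i,1),\qquad V_{ij}=V_{ji}=V(p_i,\tfrac12)\cap V(p_j,\tfrac12)\quad(i\neq j).
\]
Multiplication by $\sum\theta_ip_i$ acts on $V_{ij}$ as the scalar $(\theta_i+\theta_j)/2$, and $V_{ij}\circ V_{ij}\subseteq V_{ii}+V_{jj}$. For an idempotent $p$, the space $V(p,1)=V(e-p,0)$ is a Euclidean Jordan algebra with unit $p$ and the same trace. Its cone $\K\cap V(p,1)$ is a face of $\K$. For $s\in\K$, let $\supp s$ be the sum of the idempotents with positive eigenvalue in a spectral decomposition of $s$. The minimal face containing $s$ is $\K\cap V(\supp s,1)$, and $\K\cap s^\perp=\K\cap V(\supp s,0)$.

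The algebra is a direct sum of simple ideals, and each primitive idempotent lies in one of them. In a simple algebra, the spaces $V_{ij}$, $i\neq j$, of all Jordan frames have the same positive dimension. The automorphism group $\Aut(\E)$ is a compact algebraic group that preserves the trace. Each commutator $[L_w,L_y]$ belongs to its Lie algebra, and
\begin{equation}\label{eq:der}
4[L_w,L_p]\,p=w\qquad\text{for every idempotent $p$ and } w\in V(p,\tfrac12).
\end{equation}

Let $\F_k(\E)$ be the set of $c\in\E^k$ satisfying the second line of constraints in \eqref{P3}. For any tuple, we write $\bar c=c_1+\cdots+c_k$. Throughout, submanifolds are embedded and their components may have different dimensions. The largest of these is the dimension of the submanifold.

\begin{lemma}\label{lem:frames}
The set $\F_k(\E)$ is a compact smooth submanifold, and its tangent spaces are given by the linearized equations. If $c\in\F_k(\E)$ is completed to a Jordan frame, the tangent vectors at $c$ are the tuples $d$ with
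\begin{equation}\label{eq:tan}
d_i=\sum_{j\neq i}d_{ij},\qquad d_{ij}\in V_{ij},\qquad d_{ij}=-d_{ji}\ \text{ for } i,j\leq k.
\end{equation}
The dimension at $c$ is $\dim\E-\dim V(\bar c,0)-k$.
\end{lemma}
\begin{proof}
The linearized equation $2c_i\circ d_i=d_i$ says that $d_i\in\bigoplus_{j\neq i}V_{ij}$, which implies $\tr d_i=0$. Then $c_i\circ d_j+d_i\circ c_j=(d_{ji}+d_{ij})/2$. So \eqref{eq:tan} is the solution space of the linearized system, and it has the stated dimension. A maximal subsystem with independent gradients defines, near $c$, a manifold of this dimension that contains $\F_k(\E)$.

On the other hand, the $\Aut(\E)$-orbit of $c$ is a submanifold contained in $\F_k(\E)$. For $w\in V_{ij}$, the operator $4[L_w,L_{c_i}]$ sends $c_i$ to $w$, $c_j$ to $-w$, and the other frame elements to $0$. So every tuple \eqref{eq:tan} is tangent to the orbit, and the three sets coincide near $c$. Compactness follows from $\norm{c_i}=1$.
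\end{proof}

\subsection{Complementary pairs}
Given $z\in\K$, put
\[
e_1=\supp z,\qquad \E_0=V(e_1,0),\qquad \K_0=\K\cap\E_0,\qquad W=\E_0^\perp,
\]
and let $\pi$ be the orthogonal projection onto $\E_0$. Both $L_z$ and $L_{\sqrt z}$ have kernel $\E_0$ and range $W$.

We call $(z,\lambda)$ \emph{complementary} if $z,\lambda\in\K$ and $\inner z\lambda=0$. Then $\lambda\in\K_0$. Put $e_3=\supp\lambda$ and $e_2=e-e_1-e_3$, and let $\E_{ij}$ be the Peirce spaces of $e_1,e_2,e_3$. We have $\E_0=\E_{22}\oplus\E_{23}\oplus\E_{33}$ and $\K_0\cap\lambda^\perp=\K\cap\E_{22}$. The algebra $\E_{22}$ has rank $k=r-\rank z-\rank\lambda$. We define the \emph{defect} of the pair by
\begin{equation}\label{eq:delta}
\delta(z,\lambda)=(\dim\E_{22}-k)+\dim\E_{23}.
\end{equation}
If $\E$ is simple and its spaces $V_{ij}$, $i\neq j$, have dimension $\gamma$, then
\begin{equation}\label{eq:simple}
\delta(z,\lambda)=\gamma\big(k(k-1)/2+k\rank\lambda\big).
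\end{equation}
The next lemma is a Jordan algebraic form of the reduction technique in Section~3.4.4 of \cite{BS00}.

\begin{lemma}\label{lem:chart}
The map $\Psi(w,s)=Q_{e+w}(z+s)$ is a diffeomorphism from a neighborhood of $0$ in $W\times\E_0$ onto a neighborhood of $z$. Its derivative at $0$ is $(w,s)\mapsto2z\circ w+s$. Near $0$, we have $\Psi(w,s)\in\K$ if and only if $s\in\K_0$, so the tangent cone of $\K$ at $z$ is $\mathcal T_\K(z)=W\oplus\K_0$. If $(z,\lambda)$ is complementary, then
\begin{equation}\label{eq:lamPsi}
\inner\lambda{\Psi(w,s)}=\inner\lambda s+\inner{\omega\circ\omega}\lambda+\inner\lambda{Q_ws},
\end{equation}
where $\omega\in W$ is determined by $\sqrt z\circ\omega=z\circ w$.
\end{lemma}
\begin{proof}
The identity $Q_{e+w}=I+2L_w+Q_w$ gives the derivative, which is invertible. For small $w$ we have $Q_{e+w}\K=\K$. Moreover, $z+s\in\K$ if and only if $s\in\K_0$.

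Since $\lambda\circ(z+s)=\lambda\circ s\in\E_0$, we have $\inner\lambda{w\circ(z+s)}=0$. Next, $\inner\lambda{Q_wz}=2\inner{\lambda\circ w}{z\circ w}$. Take a Jordan frame common to $z$ and $\lambda$, with eigenvalues $z_i$ and $\lambda_i$. Within $W$, the operator $L_\lambda$ is nonzero only on the spaces $V_{ij}$ with $z_i>0$ and $\lambda_j>0$, and there $\omega_{ij}=\sqrt{z_i}\,w_{ij}$. So $\inner\lambda{Q_wz}$ and $\inner{\omega\circ\omega}\lambda$ both equal the sum of $z_i\lambda_j\norm{w_{ij}}^2/2$ over these pairs.
\end{proof}

\subsection{Second order conditions for \eqref{P1}}
Let $L(x,\mu,\lambda)=f(x)-\inner{h(x)}\mu-\inner{g(x)}\lambda$. From now on, $x^*$ is feasible for \eqref{P1}, $z=g(x^*)$, and the derivatives of $f,g,h,L$ are evaluated at $x^*$. We call $(x^*,\mu,\lambda)$ a \emph{KKT triple} if $\nabla_xL=0$ and $(z,\lambda)$ is complementary. The no-gap sufficient condition at such a triple is
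\begin{equation}\label{SOSC}\tag{SOSC}
\inner{\nabla_x^2L\,v}v+2\inner{\omega\circ\omega}\lambda>0
\end{equation}
for every $(v,\omega,s)\in\R^n\times W\times(\K\cap\E_{22})$ with $v\neq0$ and
\begin{equation}\label{eq:critical}
Jh\,v=0,\qquad Jg\,v=2\sqrt z\circ\omega+s.
\end{equation}
Note that $v=0$ in \eqref{eq:critical} forces $\omega=s=0$. We denote by (SONC) the same condition with ``$\geq$''. If $k=0$, then \eqref{SOSC} is equivalent to the condition (SOSC-NSCP) of \cite{LFF}. There $\omega$ may also have a component in $\E_{33}$, but that component does not enter \eqref{eq:critical} and only adds a positive definite term.

The point $x^*$ is \emph{nondegenerate} if $(v,w)\mapsto(Jh\,v,Jg\,v-w)$ maps $\R^n\times W$ onto $\R^m\times\E$. For fixed $(\mu,\lambda)$, we will use the augmented Lagrangian
\[
A_\rho(x,z')=L(x,\mu,\lambda)+\inner\lambda{z'}+\frac\rho2\big(\norm{h(x)}^2+\norm{g(x)-z'}^2\big).
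\]

\begin{lemma}\label{lem:growth}
Let $C$ be a closed convex cone in a Euclidean space. Let $F(q,\xi)$ and $H(q,\xi)$ be a real and a vector valued $C^2$ function near $(0,0)$. Suppose that $F(q,0)=0$, $H(q,0)=0$ and $D_\xi F(q,0)\xi\geq0$ for all small $q$ and all $\xi\in C$. The following are equivalent.
\begin{enumerate}
\item $D^2_\xi F(0,0)(\xi,\xi)>0$ for all nonzero $\xi\in C$ with $D_\xi F(0,0)\xi=0$ and $D_\xi H(0,0)\xi=0$.
\item For some $\rho,\kappa>0$, we have $F+\frac\rho2\norm H^2\geq\kappa\norm\xi^2$ for all small $(q,\xi)$ with $\xi\in C$.
\end{enumerate}
\end{lemma}
\begin{proof}
To get $(i)$ from $(ii)$, expand along $(0,t\xi)$. If $(ii)$ fails, there are $(q_j,\xi_j)\to0$ with $\xi_j\in C$ at which $F+j\norm H^2<\norm{\xi_j}^2/j$. Then $t_j=\norm{\xi_j}>0$, and we may assume $\xi_j/t_j\to\xi$. Dividing by $t_j^2$ gives
\[
t_j^{-2}D_\xi F(q_j,0)\xi_j+\tfrac12D_\xi^2F(0,0)(\xi,\xi)+j\norm{H(q_j,\xi_j)/t_j}^2\leq o(1).
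\]
The first and third terms are nonnegative, hence bounded. So $D_\xi F(0,0)\xi=0$, $D_\xi H(0,0)\xi=0$ and the middle term is nonpositive. Thus $(i)$ fails.
\end{proof}

The next proposition is of a known type \cite{BS00,MMS}, and we include its short proof.

\begin{proposition}\label{prop:conic}
Let $(x^*,\mu,\lambda)$ be a KKT triple.
\begin{enumerate}
\item \eqref{SOSC} holds if and only if, for some $\rho,\kappa>0$,
\begin{equation}\label{eq:G}
A_\rho(x,z')\geq f(x^*)+\kappa\big(\norm{x-x^*}^2+\norm{z'-z}^2\big)
\end{equation}
for all $(x,z')\in\R^n\times\K$ near $(x^*,z)$. In this case, $x^*$ is a local minimum with quadratic growth.
\item If $x^*$ is a nondegenerate local minimum, then {\rm(SONC)} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
$(i)$ Apply Lemma~\ref{lem:growth} without $q$, taking $\xi=(x-x^*,w,s)$, $C=\R^n\times W\times\K_0$,
\[
F=A_0(x,\Psi(w,s))-f(x^*),\qquad H=(h(x),g(x)-\Psi(w,s)).
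\]
The last term of \eqref{eq:lamPsi} is cubic. So the first derivative of $F$ in the direction $(v,w,s)$ is $\inner\lambda s$, and the second is the left-hand side of \eqref{SOSC}. For the last assertion, take $z'=g(x)$.

$(ii)$ Let $(v,\omega,s)$ be as in \eqref{SOSC}, and let $w$ correspond to $\omega$. By nondegeneracy and the implicit function theorem, there is a $C^2$ curve $(x(t),w(t))$ through $(x^*,0)$, with velocity $(v,w)$, such that $h(x(t))=0$ and $g(x(t))=\Psi(w(t),ts)$. For small $t\geq0$, the point $x(t)$ is feasible. By \eqref{eq:lamPsi}, $f(x(t))-f(x^*)=F(x(t)-x^*,w(t),ts)$ equals $t^2/2$ times the left-hand side of \eqref{SOSC}, up to $o(t^2)$.
\end{proof}

\subsection{Slack reformulations and their second order conditions}
A \emph{slack system} is a triple $(\Phi,a,b)$ of $C^2$ maps on some $\R^N$ such that
\[
\Phi(D)=\K,\qquad\text{where } D=\{u\mid a(u)=0,\ b(u)\geq0\}.
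\]
It is \emph{semialgebraic} if the three maps are, for instance if they are polynomial. It turns \eqref{P1} into the NLP
\begin{equation}\label{P4}\tag{P4}
\begin{array}{ll}
\underset{x,u}{\mbox{minimize}} & f(x)\\
\mbox{subject to} & h(x)=0,\quad g(x)=\Phi(u),\quad a(u)=0,\quad b(u)\geq0.
\end{array}
\end{equation}
This covers parametrizations of $\K$, descriptions by finitely many inequalities, and projections of such descriptions. Let $D_z=D\cap\Phi^{-1}(z)$, $I(u)=\{i\mid b_i(u)=0\}$ and
\[
P(u)=\{d\mid Ja(u)d=0,\ \inner{\nabla b_i(u)}d\geq0\text{ for } i\in I(u)\}.
\]
The Lagrangian of \eqref{P4} is $L(x,\mu,\lambda)+\ell(u)$, where
\[
\ell(u)=\inner\lambda{\Phi(u)}-\inner\alpha{a(u)}-\inner\beta{b(u)}.
\]
For $u\in D_z$, we say that $(x^*,u)$ is a \emph{KKT point for $(\mu,\lambda)$} if $\nabla_xL=0$ and $\nabla\ell(u)=0$ for some $\alpha$ and some $\beta\geq0$ vanishing outside $I(u)$. A direction $(v,d)$ is \emph{critical} if $d\in P(u)$, $Jh\,v=0$, $Jg\,v=J\Phi(u)d$ and $\inner{\nabla f}v=0$. The textbook sufficient condition, \emph{SOSC-NLP at $u$}, asks that $(x^*,u)$ be such a KKT point and that
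\begin{equation}\label{eq:nlp}
\inner{\nabla_x^2L\,v}v+\inner{\nabla^2\ell(u)d}d>0
\end{equation}
for all nonzero critical directions.

To say anything about \eqref{P1}, one must test enough slack values. An isolated point of $D$, for example, carries no information about $\K$.

\begin{definition}
A set $Y\subseteq D_z$ is \emph{complete} if every sequence in $\K$ converging to $z$ has a subsequence of the form $\Phi(u_j)$, where the points $u_j\in D$ converge to a point of $Y$.
\end{definition}

If $(x^*,u)$ is a local minimum of \eqref{P4} for all $u$ in a complete set, then $x^*$ is a local minimum of \eqref{P1}. For a single point, completeness is the openness condition of \cite{LKB}. For \eqref{P2}, the set $\{\sqrt z\}$ is complete.

We call $u\in D$ \emph{regular} if two conditions hold. Near $u$, the set $\{a=0\}$ is a $C^2$ submanifold whose tangent spaces are the kernels of $Ja$. And the differentials of the $b_i$, $i\in I(u)$, are linearly independent on $\ker Ja(u)$. This is the linear independence constraint qualification for $D$, with redundant equations allowed. It does not involve $f$, $g$ or $h$.

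\begin{definition}
A \emph{slack manifold over $z$} is a complete set $S\subseteq D_z$ of regular points which is a $C^2$ submanifold and on which $I(\cdot)$ is locally constant. We say that \emph{SOSC-NLP holds along $S$} for $(\mu,\lambda)$ if, for each $u\in S$, $(x^*,u)$ is a KKT point for $(\mu,\lambda)$ and \eqref{eq:nlp} holds for all critical directions outside $\{0\}\times T_uS$. With ``$\geq$'' in \eqref{eq:nlp}, we speak of \emph{SONC-NLP along $S$}.
\end{definition}

When $\dim S=0$, this is the textbook condition at each point of $S$.

\section{Comparison of second order conditions for \eqref{P1} and \eqref{P4}}\label{sec:comp}
We begin with two consequences of completeness.

\begin{lemma}\label{lem:complete}
Let $Y\subseteq D_z$ be complete.
\begin{enumerate}
\item Given an open neighborhood $N_u$ of each $u\in Y$, finitely many of the sets $\Phi(D\cap N_u)$ cover a neighborhood of $z$ in $\K$.
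\item Let $\lambda\in\E$. Suppose that for each $u\in Y$ there is $\rho$ with $\inner\lambda{\Phi(u')-z}+\rho\norm{\Phi(u')-z}^2\geq0$ for all $u'\in D$ near $u$. Then $(z,\lambda)$ is complementary.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ Countably many of the neighborhoods, say $N_1,N_2,\ldots$, cover $Y$. If the claim fails, there are $z_j\to z$ in $\K$ with $z_j\notin\Phi(D\cap N_i)$ for $i\leq j$. A subsequence has preimages converging to a point of some $N_i$, a contradiction.

$(ii)$ Given $z'\in\K$, apply completeness to $z+(z'-z)/j$. In the limit, $\inner\lambda{z'-z}\geq0$. Hence $\lambda\in\K$ and $\inner\lambda z=0$.
\end{proof}

Let $S$ be a slack manifold and $u\in S$. By regularity, $\{a=0\}$ has a $C^2$ parametrization $\chi(q,\eta,\sigma)$ near $u=\chi(0)$, defined on a box, in which $\sigma=(b_i)_{i\in I(u)}$ and $S=\{\eta=0,\ \sigma=0\}$. We call it an \emph{adapted chart} and write $\xi=(\eta,\sigma)$ and $C_u=\{\xi\mid\sigma\geq0\}$. If the box is small, $D$ corresponds to $\xi\in C_u$, and $\norm\xi$ and $\dist(\chi(q,\xi),S)$ are within constant factors of each other. Also, $P(\chi(q,0))$ corresponds to the directions whose $\xi$-part lies in $C_u$.

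\begin{lemma}\label{lem:along}
Suppose that $(x^*,u)$ is a KKT point for $(\mu,\lambda)$ for every $u$ in a slack manifold $S$. Then, on critical directions, the left-hand side of \eqref{eq:nlp} does not depend on the choice of $(\alpha,\beta)$. Moreover, SOSC-NLP holds along $S$ if and only if for each $u\in S$ there are $\rho,\kappa>0$ such that
\begin{equation}\label{eq:GS}
A_\rho(x,\Phi(u'))\geq f(x^*)+\kappa\big(\norm{x-x^*}^2+\dist(u',S)^2\big)
\end{equation}
for all $(x,u')\in\R^n\times D$ near $(x^*,u)$.
\end{lemma}
\begin{proof}
In an adapted chart, put $F=A_0(x,\Phi(\chi))-f(x^*)$ and $H=(h(x),g(x)-\Phi(\chi))$. Both vanish when $x=x^*$ and $\xi=0$. The Lagrangian composed with the chart is $F+f(x^*)-\inner\beta\sigma$. Since the gradient of the Lagrangian vanishes, the left-hand side of \eqref{eq:nlp} is the second derivative of $F$ in the corresponding direction. This proves the first claim.

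By the KKT conditions at the points $\chi(q,0)$, the derivative of $F$ at $(x^*,q,0)$ is nonnegative in every direction $(v,\xi)\in\R^n\times C_u$. The critical directions at $u$ are those whose part $(v,\xi)\in\R^n\times C_u$ annihilates $DF$ and $DH$; their $q$-part is arbitrary. For such $(v,\xi)$, the nonnegative function $q\mapsto D_{(x,\xi)}F(x^*,q,0)(v,\xi)$ vanishes at $0$, so its derivative there is zero. Also $D_q^2F(x^*,0,0)=0$. Hence the $q$-part does not affect \eqref{eq:nlp}, and the second claim is Lemma~\ref{lem:growth} for the cone $\R^n\times C_u$.
\end{proof}

The directions with $v=0$ give a condition that does not involve the data of \eqref{P1}.

\begin{definition}
A slack manifold $S$ over $z$ \emph{certifies} $\lambda\in\E$ if, for each $u\in S$, there are $\alpha$ and $\beta\geq0$, with $\beta$ vanishing outside $I(u)$, such that $\nabla\ell(u)=0$ and
\[
\inner{\nabla^2\ell(u)d}d>0\qquad\text{for all } d\in P(u)\setminus T_uS\text{ with } J\Phi(u)d=0.
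\]
\end{definition}

For \eqref{P2} and $S=\{y\}$, this is condition $(ii)$ of Theorem~3.3 in \cite{LFF}. Suppose that $S$ certifies $\lambda$, and apply Lemma~\ref{lem:along} to the problem with no variable $x$, with $f=0$ and $g=z$. For each $u\in S$ we get $\rho,\kappa>0$ such that
\begin{equation}\label{eq:EB}
\kappa\dist(u',S)^2\leq\inner\lambda{\Phi(u')-z}+\tfrac\rho2\norm{\Phi(u')-z}^2\qquad\text{for $u'\in D$ near $u$}.
\end{equation}
In particular, $(z,\lambda)$ is complementary, by Lemma~\ref{lem:complete}.

\begin{proposition}\label{prop:compare}
Let $S$ be a slack manifold over $z=g(x^*)$, and let $(\mu,\lambda)\in\R^m\times\E$. The following are equivalent.
\begin{enumerate}
\item SOSC-NLP holds along $S$ for $(\mu,\lambda)$.
\item $S$ certifies $\lambda$, and $(x^*,\mu,\lambda)$ is a KKT triple satisfying \eqref{SOSC}.
\end{enumerate}
If $S$ certifies $\lambda$ and $(x^*,\mu,\lambda)$ is a KKT triple, then SONC-NLP along $S$ is equivalent to {\rm(SONC)}.
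\end{proposition}
\begin{proof}
\fbox{$(i)\Rightarrow(ii)$} Taking $v=0$ shows that $S$ certifies $\lambda$. So $(z,\lambda)$ is complementary and we have a KKT triple. Each $u\in S$ has a neighborhood on which \eqref{eq:GS} holds and $\norm{\Phi(u')-z}$ is at most a constant times $\dist(u',S)$. Lemma~\ref{lem:complete}$(i)$ then gives \eqref{eq:G}, and \eqref{SOSC} follows from Proposition~\ref{prop:conic}.

\fbox{$(ii)\Rightarrow(i)$} Each $(x^*,u)$ with $u\in S$ is a KKT point. Since $\nabla_xL=0$ and $\inner\lambda z=0$, there is $M$ such that
\[
A_\rho(x,z')\geq f(x^*)+\inner\lambda{z'}-M\norm{x-x^*}^2
\]
for $x$ near $x^*$. A suitable convex combination of this inequality and \eqref{eq:G} gives $\kappa'>0$ with
\[
A_\rho(x,z')\geq f(x^*)+\kappa'\big(\norm{x-x^*}^2+\norm{z'-z}^2+\inner\lambda{z'}\big)
\]
for $(x,z')\in\R^n\times\K$ near $(x^*,z)$. The three terms in parentheses are nonnegative. So \eqref{eq:EB} gives \eqref{eq:GS}, and Lemma~\ref{lem:along} applies.

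For the last assertion, add $\varepsilon\norm{x-x^*}^2$ to $f$. This adds $2\varepsilon\norm v^2$ to both quadratic forms. Each of the two necessary conditions holds if and only if the corresponding sufficient condition holds for all $\varepsilon>0$; for \eqref{P4}, the directions with $v=0$ are covered because $S$ certifies $\lambda$. Now use the first part.
\end{proof}

\section{Second order conditions without strict complementarity}\label{sec:main}
Problem \eqref{P3} comes from the slack system with $u=(y,c,\sigma)$, $\Phi(u)=y\circ y+\sum\sigma_ic_i$, $b(u)=\sigma$, and the equations $c\in\F_k(\E)$, $\bar c\circ y=0$. The spectral theorem gives $\Phi(D)=\K$.

Every point of $D$ is regular. Indeed, $V(\bar c,0)$ is the range of the projection $Q_{e-\bar c}$. So $\{a=0\}$ is the product of $\R^k$ and a smooth vector bundle over $\F_k(\E)$ with fibers $V(\bar c,0)$. By Lemma~\ref{lem:frames}, a direction $(w,d,\tau)$ lies in $\ker Ja(u)$ exactly when
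\begin{equation}\label{eq:lin}
d\in T_c\F_k(\E),\qquad \bar c\circ w+\bar d\circ y=0.
\end{equation}
Given $d$, this determines $w$ up to $V(\bar c,0)$. So the dimension of $\ker Ja(u)$ is at most that of the tangent space, and the two coincide. Finally, $\sigma$ is a free coordinate.

Fix a complementary pair $(z,\lambda)$, and let $k=r-\rank z-\rank\lambda$. For each simple ideal $\mathcal I$ of $\E_0$, let $\lambda_{\mathcal I}$ be the component of $\lambda$ in $\mathcal I$, and put $k_{\mathcal I}=\rank\mathcal I-\rank\lambda_{\mathcal I}$. These numbers add up to $k$. Let $U$ be the set of $c\in\F_k(\E_0)$ that have exactly $k_{\mathcal I}$ entries in each $\mathcal I$ and satisfy
\[
z+\lambda+\bar c\in\interior\K.
\]
Define
\[
S(z,\lambda)=\{(\sqrt z,c,0)\mid c\in U\}\subseteq D_z.
\]

\begin{proposition}\label{prop:S}
For \eqref{P3}, the set $S(z,\lambda)$ is a slack manifold over $z$ of dimension $\delta(z,\lambda)$, and it certifies $\lambda$.
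\end{proposition}
\begin{proof}
\fbox{Dimension} The set $U$ is open in $\F_k(\E_0)$. For $c\in U$, the components of $\bar c$ and $e_2$ in each $\mathcal I$ have the same rank $k_{\mathcal I}$. So $\E_0\cap V(\bar c,0)$ has the same dimension as $\E_0\cap V(e_2,0)=\E_{33}$. By Lemma~\ref{lem:frames}, the dimension of $U$ at $c$ is $\dim\E_0-\dim\E_{33}-k=\delta(z,\lambda)$. All inequalities are active on $S(z,\lambda)$.

\fbox{Completeness} Let $z^j=\sum_{i=1}^r\theta_i^jc_i^j$ be spectral decompositions of points of $\K$ that converge to $z$. Along a subsequence, they converge termwise to a spectral decomposition $z=\sum\theta_ic_i$. The $c_i$ with $\theta_i=0$ form a Jordan frame of $\E_0$, which splits into frames of the ideals $\mathcal I$.

In each $\mathcal I$, start from $\lambda_{\mathcal I}$ and add frame elements one at a time. As long as the sum does not have full rank in $\mathcal I$, its minimal face does not contain the unit of $\mathcal I$. So this face misses some frame element, and adding that element raises the rank. Full rank is reached in at most $k_{\mathcal I}$ steps. Add further frame elements until exactly $k_{\mathcal I}$ have been chosen.

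Renumber all the chosen elements as $c_1,\ldots,c_k$. They form a point $c\in U$. The points
\[
\Big(\sum_{i>k}\sqrt{\theta_i^j}\,c_i^j,\ (c_i^j)_{i\leq k},\ (\theta_i^j)_{i\leq k}\Big)\in D
\]
are preimages of $z^j$, and they converge to $(\sqrt z,c,0)$.

\fbox{Certification} Each $u=(\sqrt z,c,0)\in S(z,\lambda)$ is regular and minimizes $\inner\lambda\Phi$ over $D$. So there are multipliers with $\nabla\ell(u)=0$. Let $(w,d,\tau)\in P(u)$ satisfy
\[
J\Phi(u)(w,d,\tau)=2\sqrt z\circ w+\sum\tau_ic_i=0.
\]
The first term lies in $W$ and the second in $\E_0$. Hence $\tau=0$ and $w\in\E_0$. Similarly, in \eqref{eq:lin} we have $\bar c\circ w\in\E_0$ and $\bar d\circ\sqrt z\in W$. Hence $\bar c\circ w=0$ and $\bar d\in\E_0$.

Complete $c$ to a frame of $\E_0$, and then to a frame of $\E$. If $i\leq k$ and $c_j\in V(e_1,1)$, then $d_{ij}$ in \eqref{eq:tan} is the $V_{ij}$-component of $\bar d$, so it vanishes. Thus $d\in T_c\F_k(\E_0)$. Consequently, $w\neq0$ unless the direction is tangent to $S(z,\lambda)$.

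Take a smooth curve $(y(t),c(t),0)$ in $D$ through $u$ with velocity $(w,d,0)$. Along it, $\ell=\inner\lambda{y(t)\circ y(t)}$. Since $\nabla\ell(u)=0$ and $\lambda\circ\sqrt z=0$, the Hessian of $\ell$ in this direction equals
\[
2\inner\lambda{w\circ w}=2\inner{z+\lambda+\bar c}{w\circ w},
\]
where we used $z\circ w=\bar c\circ w=0$. This is positive for $w\neq0$.
\end{proof}

At the cost of a possibly larger manifold, one can use a test set that does not depend on $\lambda$.

\begin{proposition}\label{prop:spectral}
For {\rm(P3$_r$)} and any $z\in\K$, the whole fiber $D_z$ is a compact slack manifold. It certifies every $\lambda$ complementary to $z$.
\end{proposition}
\begin{proof}
Here $\bar c=e$ and $y=0$. On $D_z$, the vector $\sigma$ is one of the finitely many orderings of the eigenvalues of $z$. For fixed $\sigma$ and each eigenvalue $\theta$, the $c_i$ with $\sigma_i=\theta$ form an arbitrary Jordan frame of $V(p_\theta,1)$, where $p_\theta$ is the spectral idempotent of $z$ for $\theta$. By Lemma~\ref{lem:frames}, $D_z$ is a compact manifold. Its tangent vectors are the $(0,d,0)$ with $d$ as in \eqref{eq:tan} and $d_{ij}=0$ whenever $\sigma_i\neq\sigma_j$. It is complete because $\F_r(\E)$ is compact.

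Multipliers exist as in the previous proof. The elements of $P(u)$ have the form $(0,d,\tau)$, and
\[
J\Phi(u)(0,d,\tau)=\sum_i\tau_ic_i+\sum_{i<j}(\sigma_i-\sigma_j)d_{ij}.
\]
This vanishes only on $T_uD_z$, so no direction remains to be checked.
\end{proof}

We can now remove strict complementarity from the optimality conditions of \cite{LFF}.

\begin{theorem}\label{theo:main}
Let $(x^*,\mu,\lambda)$ be any KKT triple of \eqref{P1}, let $z=g(x^*)$, and let $k$ be given by \eqref{eq:k}. The following are equivalent.
\begin{enumerate}
\item \eqref{SOSC} holds.
\item SOSC-NLP holds for \eqref{P3} along the manifold $S(z,\lambda)$, whose dimension is $\delta(z,\lambda)$.
\item SOSC-NLP holds for {\rm(P3$_r$)} along $D_z$.
\end{enumerate}
They imply that $x^*$ is a local minimum of \eqref{P1} with quadratic growth. The three corresponding necessary conditions are also equivalent, and they hold if $x^*$ is a nondegenerate local minimum.
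\end{theorem}
\begin{proof}
Combine Propositions \ref{prop:compare}, \ref{prop:S}, \ref{prop:spectral} and \ref{prop:conic}.
\end{proof}

For example, minimize $X_{22}+\norm X^2$ over the positive semidefinite $2\times2$ matrices. The solution is $z=0$, with $\lambda=\mathrm{diag}(0,1)$ and $k=\delta=1$. In \eqref{P2}, the objective equals $t^4$ at $y=\mathrm{diag}(t,0)$, so the sufficient condition fails. In (P3$_1$), let $c_1$ be the projection onto $(\cos\theta,\sin\theta)$ and $y=t(e-c_1)$. The objective becomes
\[
\sigma\sin^2\theta+\sigma^2+t^2\cos^2\theta+t^4,\qquad\sigma\geq0.
\]
It grows quadratically away from the curve $S(z,\lambda)=\{\sigma=t=0,\ \cos\theta\neq0\}$, near each point of that curve.

The dependence of the reformulation on $k$ can be removed. In (P3$_r$), replace $\tr c_i=1$ by
\[
(1-\tr c_i)\tr c_i=0,\qquad(1-\tr c_i)(\sigma_i-1)=0.
\]
Then either $c_i$ is primitive or $(c_i,\sigma_i)=(0,1)$. In the second case, the linearized equations give $d_i=0$ and $\tau_i=0$. So the new set $D$ is a disjoint union of copies of those for $k=0,\ldots,r$, with the same linearized cones. This single quadratic system has a certifying slack manifold of dimension $\delta(z,\lambda)$ for every complementary pair.

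\section{A sharp criterion for membership in $\K$}\label{sec:crit}
Theorem~3.3 of \cite{LFF} says that a squared slack certifies $\lambda\in\K$ and determines the rank of $\lambda$. In this section we prove a counterpart for all semialgebraic slack systems. It shows that the dimension in Theorem~\ref{theo:main}$(ii)$ cannot be lowered.

We use the following facts on semialgebraic sets; see Sections 2.5 and 2.8 of \cite{BCR} and Chapter~4 of \cite{vdD}.
\begin{itemize}
\item Semialgebraic maps do not increase dimension.
\item If $Z\neq\emptyset$, then $\dim(\overline Z\setminus Z)<\dim Z$. Here $\dim\emptyset=-\infty$.
\item For a semialgebraic map and $j\geq0$, the values whose fibers have dimension $j$ form a semialgebraic set $X$, and the preimage of $X$ has dimension $\dim X+j$.
\item Each point of $\overline Z$ is the value at $0$ of a continuous semialgebraic curve that lies in $Z$ for $t\in(0,1]$.
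\end{itemize}

Let $B=\{0\}\cup\{s\in\K\mid\tr s=1\}$. A \emph{family} is a nonempty compact semialgebraic set $\G\subseteq B^l$, for some $l$. Each $G=(G_1,\ldots,G_l)\in\G$ generates a polyhedral cone $\cone G\subseteq\K$. If $\zeta=\sum\theta_iG_i$ with $\theta_i\geq0$, then the coefficients of the nonzero $G_i$ add up to $\tr\zeta$. Therefore the relation $\zeta\in\cone G$ is preserved under limits of $(\zeta,G)$.

Given $\lambda\in\K$, we say that $\G$ \emph{$\lambda$-covers} $\K$ if there is a constant $\Gamma$ such that, for every $s\in\K$, some $G\in\G$ and $\zeta\in\cone G$ satisfy
\begin{equation}\label{eq:cover}
s-\zeta\in\K,\qquad\norm{s-\zeta}\leq\Gamma\inner\lambda s.
\end{equation}
For $\lambda=0$, this says that the cones of the family cover $\K$.

\begin{lemma}\label{lem:peel}
Suppose that $\G$ $\lambda$-covers $\K$, and let $p$ be an idempotent with $\inner\lambda p=0$. Then $\K\cap V(p,1)$ is $0$-covered by a family $\G'$ in the algebra $V(p,1)$ with
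\[
\dim\G'\leq\dim\G-\dim V(p,\tfrac12).
\]
\end{lemma}
\begin{proof}
Without changing $\dim\G$, we may assume that $\G$ is closed under replacing entries by zero. Let $O$ be the $\Aut(\E)$-orbit of $p$. It is a semialgebraic manifold of pure dimension, and $\dim O\geq\dim V(p,\frac12)$ by \eqref{eq:der}. Put $\nu=\dim\G-\dim O$ and
\[
\G(p')=\{G\in\G\mid\supp(G_1+\cdots+G_l)=p'\},\qquad p'\in O.
\]
These sets are fibers of a semialgebraic map on $\G$. So the points $p'$ with $\dim\G(p')>\nu$ form a semialgebraic set of dimension less than $\dim O$, which is nowhere dense in $O$. The map $T\mapsto Tp$ from $\Aut(\E)$ to $O$ is open. Hence there is a continuous semialgebraic curve $T_t\in\Aut(\E)$ with $T_0=I$ and $\dim\G(T_tp)\leq\nu$ for $t\in(0,1]$. Define
\[
Z=\{(t,T_t^{-1}G)\mid t\in(0,1],\ G\in\G(T_tp)\},\qquad\G'=\{G\mid(0,G)\in\overline Z\},
\]
where $T_t^{-1}$ acts entrywise. The set $\G'$ is compact and semialgebraic, and its tuples have entries in $B\cap V(p,1)$. Since $\dim Z\leq\nu+1$ and $\{0\}\times\G'\subseteq\overline Z\setminus Z$, we have $\dim\G'\leq\nu$.

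Let $s$ be in the relative interior of $\K\cap V(p,1)$, and note that $\inner\lambda s=0$. Apply \eqref{eq:cover} to $T_ts$ to get $G^t\in\G$ and $\zeta_t\in\cone G^t$. Fix a representation of $\zeta_t$, and replace by zero the entries of $G^t$ whose coefficients vanish. Then $\supp\zeta_t=\supp\sum_iG_i^t$.

Both $T_t^{-1}\zeta_t$ and $s-T_t^{-1}\zeta_t$ lie in $\K$, so they lie in the face $\K\cap V(p,1)$. Moreover, $\norm{s-T_t^{-1}\zeta_t}\leq\Gamma\inner\lambda{T_ts}\to0$ as $t\downarrow0$. For small $t>0$ we thus have $\supp T_t^{-1}\zeta_t=p$, that is, $G^t\in\G(T_tp)$. Any cluster point $G$ of $T_t^{-1}G^t$ belongs to $\G'$ and satisfies $s\in\cone G$. Hence $\G'$ is nonempty, and its cones cover the relative interior of the face. By compactness, they cover the whole face.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that a slack manifold $S$ over $z$ of a semialgebraic slack system certifies $\lambda$. Then $\K_0$ is $\lambda$-covered by a family $\G$ in the algebra $\E_0$ with $\dim\G\leq\dim S$.
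\end{lemma}
\begin{proof}
For $u\in S$, take a small adapted chart $\chi$. By \eqref{eq:EB}, there is a closed ball $B_u$ centered at $u$ such that $D\cap B_u$ lies in the chart and
\begin{equation}\label{eq:EBchart}
\kappa\norm\xi^2\leq\inner\lambda{\Phi(u')-z}+\tfrac\rho2\norm{\Phi(u')-z}^2\qquad\text{for } u'=\chi(q,\xi)\in D\cap B_u,
\end{equation}
for some $\rho,\kappa>0$. In particular, $S\cap B_u=D_z\cap B_u$ is semialgebraic.

Let $\varphi(q,\xi)$ be the $\E_0$-component of $\Psi^{-1}(\Phi(\chi(q,\xi)))$. By Lemma~\ref{lem:chart}, $\varphi(q,0)=0$ and $\varphi(q,\xi)\in\K_0$ for $\xi\in C_u$. As $\K_0$ contains no line,
\[
D_\eta\varphi(q,0)=0,\qquad \frac{\partial\varphi}{\partial\sigma_i}(q,0)\in\K_0\quad(i\in I(u)).
\]
With $u'=\chi(q,0)$, the last vector equals $\pi J\Phi(u')d$ for any $d\in\ker Ja(u')$ on which $\nabla b_i(u')$ takes the value $1$ and the other active gradients vanish. So it is a semialgebraic function of $u'\in S\cap B_u$. Scaling the nonzero vectors to trace one, we obtain a tuple $G(u')$ that depends semialgebraically on $u'$ and satisfies
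\[
D_\xi\varphi(q,0)C_u=\cone G(u').
\]

Let $N_u$ be the open ball concentric with $B_u$ and of half its radius. By Lemma~\ref{lem:complete}, we can select finitely many $u$ such that the sets $\Phi(D\cap N_u)$ cover a neighborhood of $z$ in $\K$. Let $\G$ be the closure of the set of tuples $G(u')$, $u'\in S\cap B_u$, for the selected $u$, padded with zeros to a common length. Then $\dim\G\leq\dim S$.

Fix $s\in\K_0$. For one of the selected $u$ and some sequence $t_j\downarrow0$, we have $z+t_js=\Phi(\chi(q_j,\xi_j))$ with $\chi(q_j,\xi_j)\in D\cap N_u$. Then $\varphi(q_j,\xi_j)=t_js$, and \eqref{eq:EBchart} gives
\[
\limsup_j\,\norm{\xi_j}^2/t_j\leq\inner\lambda s/\kappa.
\]
So $\xi_j\to0$, and $\chi(q_j,0)\in S\cap B_u$ for large $j$. Put
\[
\zeta_j=\frac{D_\xi\varphi(q_j,0)\xi_j}{t_j},\qquad R_j=\frac{D_\xi^2\varphi(q_j,0)(\xi_j,\xi_j)}{2t_j}.
\]
The $q_j$ stay in a compact part of the chart that does not depend on $s$. So, along a subsequence, $R_j\to R$ with $\norm R\leq\Gamma\inner\lambda s$, where $\Gamma$ depends only on the finitely many charts. For each fixed $\theta>0$ and large $j$, Taylor's formula gives
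\[
\K_0\ni t_j^{-1}\varphi(q_j,\theta\xi_j)=\theta\zeta_j+\theta^2R_j+o(1).
\]
For $\theta=1$, this shows that $\zeta_j\to\zeta:=s-R$. Hence $\zeta\in\cone G$ for some $G\in\G$. For general $\theta$, it shows that $\theta\zeta+\theta^2R\in\K_0$. Dividing by $\theta^2$ and letting $\theta\to\infty$, we get $R\in\K_0$. This proves \eqref{eq:cover} in $\E_0$.
\end{proof}

\begin{theorem}\label{theo:crit}
Let $z\in\K$, $\lambda\in\E$ and $\nu\geq0$. The following are equivalent.
\begin{enumerate}
\item $\lambda\in\K$, $\inner z\lambda=0$ and $\delta(z,\lambda)\leq\nu$.
\item Some semialgebraic slack system has a slack manifold over $z$, of dimension at most $\nu$, that certifies $\lambda$.
\end{enumerate}
In particular, for any instance of \eqref{P1} and any semialgebraic slack system, SOSC-NLP can hold along $S$ for $(\mu,\lambda)$ only if $\dim S\geq\delta(g(x^*),\lambda)$.
\end{theorem}
\begin{proof}
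\fbox{$(i)\Rightarrow(ii)$} This is Proposition~\ref{prop:S}.

\fbox{$(ii)\Rightarrow(i)$} We observed after \eqref{eq:EB} that $(z,\lambda)$ is complementary. Take $\G$ from Lemma~\ref{lem:cover}, and apply Lemma~\ref{lem:peel} in $\E_0$ with $p=e_2$. We obtain a family of dimension at most $\nu-\dim\E_{23}$ that $0$-covers $\K\cap\E_{22}$.

Let $c_1,\ldots,c_k$ be a Jordan frame of $\E_{22}$, and put $p_j=c_1+\cdots+c_j$. For $j=k-1,\ldots,1$ in turn, apply Lemma~\ref{lem:peel} in the algebra $V(p_{j+1},1)$, with $p=p_j$ and $0$ in place of $\lambda$. This step lowers the bound by $\sum_{i\leq j}\dim V_{i,j+1}$. These amounts add up to $\dim\E_{22}-k$. The final family is nonempty, so $\nu-\delta(z,\lambda)\geq0$.

The last assertion follows from Proposition~\ref{prop:compare}.
\end{proof}

\section{Second order conditions at isolated slack values}\label{sec:point}
We now return to the textbook condition. In this section, slack systems need not be semialgebraic, and their points need not be regular. The first result assumes only
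\begin{equation}\label{eq:cq}
J\Phi(u)P(u)\subseteq\mathcal T_\K(z).
\end{equation}
This holds whenever $P(u)$ is the tangent cone of $D$ at $u$. Examples are regular points and points where $D$ satisfies the Mangasarian--Fromovitz constraint qualification.

We use Hoffman's bound \cite{Hof}: the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. We also use the fact that SOSC-NLP implies quadratic growth without any constraint qualification. The same is true of the weaker \emph{Fritz John SOSC}; see Proposition~5.48 in \cite{BS00}. That condition concerns the nonzero directions that satisfy the linearized constraints and along which the derivative of the objective is nonpositive. It asks that, for each of them, some Fritz John multiplier make the Hessian of the Lagrangian positive in that direction.

\begin{theorem}\label{theo:point}
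Let $Y$ be a complete subset of $D_z$, where $z=g(x^*)$. Suppose that, at every $u\in Y$, \eqref{eq:cq} holds and SOSC-NLP holds for $(\mu,\lambda)$. Then $(z,\lambda)$ is complementary and $\delta(z,\lambda)=0$.

Conversely, if a KKT triple satisfies \eqref{SOSC} and $\delta(z,\lambda)=0$, then such a set $Y$ exists for \eqref{P3}.
\end{theorem}
\begin{proof}
The converse is Theorem~\ref{theo:main}, with $Y=S(z,\lambda)$.

For the direct statement, fix $u\in Y$ and consider minimizing $\inner\lambda{\Phi-z}+\frac\rho2\norm{\Phi-z}^2$ over $D$. The point $u$ is a KKT point of this problem, and the Hessian of its Lagrangian is $\nabla^2\ell(u)+\rho J\Phi(u)^*J\Phi(u)$. By \eqref{eq:nlp} with $v=0$, the first term is positive on the nonzero $d\in P(u)$ with $J\Phi(u)d=0$. By compactness of the unit sphere, the sum is positive on $P(u)\setminus\{0\}$ for large $\rho$. So there is $\kappa>0$ with
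\begin{equation}\label{eq:EBpoint}
\kappa\norm{u'-u}^2\leq\inner\lambda{\Phi(u')-z}+\tfrac\rho2\norm{\Phi(u')-z}^2\qquad\text{for $u'\in D$ near $u$}.
\end{equation}
By Lemma~\ref{lem:complete}, $(z,\lambda)$ is complementary. Also, for $u'\in D$ near $u$, the vector $u'-u$ violates the system defining $P(u)$ by $O(\norm{u'-u}^2)$. Hoffman's bound then gives
\begin{equation}\label{eq:hoff}
\dist\big(\Phi(u')-z,\ J\Phi(u)P(u)\big)=O(\norm{u'-u}^2).
\end{equation}

Apply Lemma~\ref{lem:complete}$(i)$ to neighborhoods on which both estimates hold. Let $Z$ be the sum of the cones $\pi J\Phi(u)P(u)$ over the finitely many selected points $u$. It is polyhedral, and $Z\subseteq\K_0$ by \eqref{eq:cq}. For $s\in\K_0$, use \eqref{eq:EBpoint} and \eqref{eq:hoff} at preimages of $z+ts$, divide by $t$, and let $t\downarrow0$. This gives $\dist(s,Z)\leq\Gamma\inner\lambda s$, with $\Gamma$ independent of $s$. A second application of Hoffman's bound yields
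\begin{equation}\label{eq:Z}
\dist(s,Z\cap\lambda^\perp)\leq\Gamma'\inner\lambda s\qquad\text{for all } s\in\K_0.
\end{equation}

We have $Z\cap\lambda^\perp\subseteq\K\cap\E_{22}$, and \eqref{eq:Z} gives the reverse inclusion. So $\K\cap\E_{22}$ is polyhedral. Distinct primitive idempotents span distinct extreme rays, so $\F_k(\E_{22})$ is finite. By Lemma~\ref{lem:frames}, $\dim\E_{22}=k$.

Finally, let $w\in\E_{23}$, $\varepsilon>0$ and $s=(e_2+\varepsilon w)^2=e_2+\varepsilon w+\varepsilon^2w^2\in\K_0$. The $\E_{23}$-component of $s$ is $\varepsilon w$. So \eqref{eq:Z} gives $\varepsilon\norm w\leq\Gamma'\varepsilon^2\inner\lambda{w^2}$. Letting $\varepsilon\downarrow0$, we get $w=0$. Hence $\E_{23}=\{0\}$ and $\delta(z,\lambda)=0$.
\end{proof}

For a simple cone, \eqref{eq:simple} shows that $\delta=0$ means strict complementarity, with one exception: $\rank z=r-1$ and $\lambda=0$. In that case, $\K$ is locally given by a single smooth inequality.

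Degenerate descriptions of $\K$, such as the one by principal minors, may violate \eqref{eq:cq}. The last theorem shows that they do not remove the difficulty, even if the multipliers may depend on the direction.

\begin{theorem}\label{theo:nocq}
Take any slack system and any $z\in\K$ for which $\mathcal T_\K(z)$ is not polyhedral. There is $\lambda$ complementary to $z$, with $\rank z+\rank\lambda=r-1$, that has the following property. For the strongly convex, nondegenerate problem
\begin{equation}\label{eq:proj}
\mbox{minimize }\ \inner\lambda x+\norm{x-z}^2\qquad\mbox{subject to }\ x\in\K,
\end{equation}
whose solution is $z$, the set of $u\in D_z$ such that \eqref{P4} satisfies the Fritz John SOSC at $(z,u)$ is not complete.
\end{theorem}
\begin{proof}
Since $\K_0$ is not polyhedral, $\dim\E_0>\rank\E_0$. By Lemma~\ref{lem:frames}, $\E_0$ has uncountably many primitive idempotents $c$. Put $\lambda_c=e-e_1-c$, and suppose that the set in the statement is complete for every $\lambda_c$.

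For each $c$, there are then $t_j\downarrow0$ and $u_j\to u_c$ in $D$ with $\Phi(u_j)=z+t_jc$, such that the Fritz John SOSC holds at $(z,u_c)$. Quadratic growth has two consequences. First, $u_c$ is isolated in $D_z$. Second, $\norm{u_j-u_c}=O(t_j)$, because the objective equals $0$ at $z$ and $t_j^2$ at $z+t_jc$. So a subsequence of $(u_j-u_c)/t_j$ converges to some $d\in P(u_c)$ with $J\Phi(u_c)d=c$.

The direction $(c,d)$ is critical, so some Fritz John Lagrangian has a positive Hessian on it. Suppose that its coefficient of the objective were zero. Then this Lagrangian would be nonpositive at the feasible points $(z+t_jc,u_j)$, while its value and gradient vanish at $(z,u_c)$. Its Hessian on $(c,d)$ would be nonpositive, a contradiction. So the coefficient is positive, and stationarity shows that $\inner{\lambda_c}\cdot\geq0$ on $J\Phi(u_c)P(u_c)$.

The set $D_z$ has at most countably many isolated points. Hence infinitely many $c$ share the same point $u_c=u$. The polyhedral cone $Z=J\Phi(u)P(u)$ contains all these $c$, and each $Z\cap\lambda_c^\perp$ is a face of $Z$. Since
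\[
\inner{\lambda_c}{c'}=1-\inner c{c'}=\norm{c-c'}^2/2,
\]
this face contains $c$ but no other $c'$. So $Z$ has infinitely many faces, which is impossible.
\end{proof}

\section{Concluding remarks}\label{sec:conc}
The defect $\delta$ explains the restriction observed in \cite{LFF}. At one slack value, the linearization of an NLP gives only a polyhedral cone. Recovering the conic second order condition takes a $\delta$-dimensional family of such cones, and \eqref{P3} supplies one.

The condition \eqref{SOSC} is not new; the contribution here is its exact representation by an NLP, together with the matching lower bounds. We also make no new claim on the augmented Lagrangian method in Section~7 of \cite{LFF}. Rates without strict complementarity have been obtained by conic arguments \cite{KS,SSZ}. Theorem~\ref{theo:point} shows that, when $\delta>0$, they cannot be imported through a slack reformulation from NLP theorems that assume the textbook condition and linear independence.

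Our lower bounds concern reformulations of the form \eqref{P4}, which keep the objective and describe $\K$ by finitely many smooth constraints. We do not know whether Theorem~\ref{theo:crit} remains true for all $C^2$ slack systems, or for test sets that are not manifolds.

\begin{thebibliography}{99}
\bibitem{BV} H.~Y. Benson and R.~J. Vanderbei. Solving problems with semidefinite and related constraints using interior-point methods for nonlinear programming. \emph{Mathematical Programming}, 95:279--302, 2003.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BI} J.~F. Bonnans and A.~Ioffe. Second-order sufficiency and quadratic growth for nonisolated minima. \emph{Mathematics of Operations Research}, 20:801--817, 1995.
\bibitem{BR05} J.~F. Bonnans and H.~Ram\'irez~C. Perturbation analysis of second-order cone programming problems. \emph{Mathematical Programming}, 104:205--227, 2005.
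\bibitem{BS00} J.~F. Bonnans and A.~Shapiro. \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.
\bibitem{Ding} L.~Ding. Growth and error bounds for overparameterized Burer--Monteiro formulations of semidefinite programs. arXiv:2612.00572, 2026.
\bibitem{DW} L.~Ding and S.~J. Wright. On squared-variable formulations for nonlinear semidefinite programming. arXiv:2502.02099, 2025.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{FK} J.~Faraut and A.~Kor\'anyi. \emph{Analysis on Symmetric Cones}. Clarendon Press, 1994.
\bibitem{Fay} L.~Faybusovich. Jordan-algebraic approach to convexity theorems for quadratic mappings. \emph{SIAM Journal on Optimization}, 17:558--576, 2006.
\bibitem{GLZ} C.~Garner, G.~Lerman, and S.~Zhang. General constrained matrix optimization. arXiv preprint, 2024.
\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49:263--265, 1952.
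\bibitem{KS} C.~Kanzow and D.~Steck. Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization. \emph{Mathematical Programming}, 177:425--438, 2019.
\bibitem{KTX} L.~Kong, L.~Tun\c{c}el, and N.~Xiu. Equivalent conditions for Jacobian nonsingularity in linear symmetric cone programming. \emph{Journal of Optimization Theory and Applications}, 148:364--389, 2011.
\bibitem{LKB} E.~Levin, J.~Kileel, and N.~Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.
\bibitem{LF} H.~Li and E.~H. Fukuda. A smooth equality reformulation of nonlinear exponential cone optimization. arXiv:2611.09108, 2026.
\bibitem{LFF} B.~F. Louren\c{c}o, E.~H. Fukuda, and M.~Fukushima. Optimality conditions for problems over symmetric cones and a simple augmented Lagrangian method. \emph{Mathematics of Operations Research}, 43:1233--1251, 2018. arXiv:1701.05298.
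\bibitem{MMS} A.~Mohammadi, B.~S. Mordukhovich, and M.~E. Sarabi. Parabolic regularity in geometric variational analysis. \emph{Transactions of the American Mathematical Society}, 374:1711--1763, 2021.
\bibitem{RB} Q.~Rebjock and N.~Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. arXiv preprint, 2023.
\bibitem{Sha97} A.~Shapiro. First and second order analysis of nonlinear semidefinite programs. \emph{Mathematical Programming}, 77:301--320, 1997.
\bibitem{SSZ} D.~Sun, J.~Sun, and L.~Zhang. The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming. \emph{Mathematical Programming}, 114:349--391, 2008.
\end{thebibliography}
\end{document}
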